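\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rcheck}{\cR_{\mathit{check}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\symb}[1]{\mathsf{#1}}
\newcommand{\chk}{\symb{chk}}
\newcommand{\st}{\symb{state}}
\newcommand{\true}{\symb{true}}
\newcommand{\false}{\symb{false}}
\newcommand{\INT}{\mathit{int}}
\newcommand{\BOOL}{\mathit{bool}}
\newcommand{\con}[1]{\ [\,#1\,]}
\newcommand{\ind}[1]{\langle #1\rangle}
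\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\RI}{\vdash_{\mathit{RI}}}
\newcommand{\In}{\mathit{in}}
\newcommand{\Out}{\mathit{out}}
\newcommand{\while}{\mathbf{while}}
\newcommand{\Pbin}{P_{\mathit{bin}}}

\title{Rewriting Induction Proves All True Equational\\
Hoare Triples of Nested Summation Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proof tableaux of Hoare logic can be transformed into inference sequences of
rewriting induction, but the tableaux have to supply the loop invariants.
In this paper, we show that rewriting induction with lemmas needs no such input
for \emph{summation programs}.
These consist of arbitrarily nested counting loops with linear bounds and tests,
and of triangular linear updates of accumulators with restricted multipliers.
If the pre-condition is linear and the post-condition is an equation that is
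linear in the accumulators, then every true Hoare triple has a valid inference
sequence.
The same holds for identities between holonomic functions defined by linear
recurrences of a specified form, such as nested binomial sums.
The lemmas need no auxiliary function except a zero test, the side conditions are
certified by linear integer arithmetic and real arithmetic, and the induction
hypotheses terminate by construction.
Thus, searching for a proof and a counterexample is a decision procedure.
We also give a true triple in the class that has no proof tableau with
quantifier-free assertions over addition, subtraction, multiplication and integer
division.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In term rewriting, \emph{rewriting induction} (RI)~\cite{Red90} is a standard
principle for proving \emph{inductive theorems}.
It turns a conjecture into a rewrite rule and uses that rule as the induction
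hypothesis.
Its extension to \emph{logically constrained term rewriting systems}
(LCTRSs)~\cite{KN13,FKN17} applies to imperative programs.
The main difficulty is to find lemmas.
Generalization techniques~\cite{FKN17} and templates~\cite{HK26b} find them in
many examples.
There are also classes of conjectures for which induction is a decision
procedure~\cite{GK01,FK12}.
These classes are defined by syntactic conditions under which an induction reduces
the conjecture to a decidable theory such as linear arithmetic.

In Hoare logic, the corresponding difficulty is to find loop invariants, and
symbolic summation has been used to compute polynomial ones~\cite{HJK17}.
Mizutani and Nishida~\cite{MN18} connected the two methods by transforming a proof
tableau of Hoare logic into an inference sequence of RI, which is valid if the
LCTRS of the program terminates.
Their sequence takes its generalizations from the tableau.
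Without the tableau, the tool they tried did not verify their running example, a
loop that computes $1+\cdots+x$.
They proposed to look for direct RI proofs, for a transformation in the opposite
direction, and for techniques of lemma generation.

In this paper, we show that suitable lemmas always exist, and can be found, for a
large class of programs around that example.
Loops may be nested to any depth, their bounds may occur in their bodies, and they
may call recursive functions such as factorials, powers and binomial coefficients.
Control flow and pre-conditions must be linear, post-conditions must be equations,
and multiplication by a factor inside loops is restricted
(Definition~\ref{def:prog}).
For instance, the class contains the natural program that compares the two sides of
\[
\sum_{k=0}^n \binom nk^2\binom{n+k}k^2
=\sum_{k=0}^n\binom nk\binom{n+k}k\sum_{j=0}^k\binom kj^3 .
\]

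Both validity of non-linear integer constraints and termination are undecidable,
so the bare existence of an inference sequence would be of limited use.
We therefore construct sequences from finite, mechanically checkable certificates,
which we call \emph{induction tableaux}.
We proceed as follows:
\begin{enumerate}
\item We transform any induction tableau into a valid inference sequence of RI
(Theorem~\ref{thm:trans}).
\item We consider the expressions of a program modulo \emph{provable} equality.
They form a module over a ring of shift operators, so it makes sense to ask
whether an expression is holonomic in this module.
\item We show that such a holonomic expression is provably zero whenever its value
is zero.
\item We show that all function symbols of our programs are holonomic in this
sense.
\end{enumerate}
We use the RI framework of~\cite{FKN17}, which allows lemmas to be postulated.

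The notion of holonomicity and its closure properties are due to
Bernstein~\cite{Ber72}, Lipshitz~\cite{Lip89} and Zeilberger~\cite{Zei90}.
It is known that identities of this kind can be verified by computer
algebra~\cite{Zei90,WZ92}, and equality of multiple binomial sums is decided
in~\cite{BLS17} through integral representations.
We do not claim decidability of such identities as new.
These methods do not directly give inductive proofs from the defining equations.
When they were formalized, the singularities of the recurrences and certificates
were handled by provisos added by hand~\cite{CMST14} or by limits of the gamma
function~\cite{Har15}.
As for the first step, the orientation requirement of RI has been relaxed by
changing the inference rules~\cite{Aot06,HK26a}, and certain cyclic proofs have
been transformed into RI~\cite{ZN22}.
We keep the rules, and extend the idea of~\cite{MN18} that hypotheses of sort
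$\BOOL$ do not interfere with the program.

The contribution of this paper is a completeness theorem
(Theorem~\ref{thm:main}): for these programs, quantifier-free induction over the
program's own function symbols proves every true triple, and RI can carry out all
of these proofs.
To our knowledge, no such theorem was known even for binomial sums.

The rest of the paper has the following structure.
Section~\ref{sec:prelim} defines the rewrite systems and programs.
Section~\ref{sec:tableaux} introduces induction tableaux, and Section~\ref{sec:ri}
recalls RI.
Section~\ref{sec:trans} gives the transformation, and Section~\ref{sec:complete}
constructs the tableaux.
Section~\ref{sec:hoare} compares the result with Hoare logic and shows that some
restriction on multipliers is necessary.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

In this section, we fix notation for LCTRSs~\cite{KN13,FKN17} and holonomic
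functions, and then define the systems and programs that we verify.

\subsection{Logically Constrained Term Rewriting Systems}

We use the sorts $\INT$ and $\BOOL$, whose only constructors are the
\emph{values}: the integers, $\true$ and $\false$.
The other \emph{theory symbols} are $+$, $-$, $*$, the comparisons, and $\neg$,
$\land$, $\lor$, $\Longrightarrow$.
A \emph{constraint} is a term of sort $\BOOL$ over theory symbols and variables.
The left-hand side of a rule $\ell\to r\con\varphi$ must contain a non-theory
symbol, but its root may be a theory symbol.
The rule applies under substitutions that make $\varphi$ true and assign values to
the variables of $\varphi$ and to the variables of $r$ that are not in $\ell$.
A \emph{calculation} evaluates a theory symbol applied to values, and counts as a
rewrite step.
Constrained terms are rewritten up to \emph{equivalence}, that is, up to having the
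same instances.
For example, a calculation rewrites $f(x+1)\con{x>0}$ to
$f(y)\con{x>0\land y=x+1}$.

A term is \emph{affine} if it is a polynomial of degree at most one with integer
coefficients.
A constraint is \emph{linear} if it is built by $\neg,\land,\lor$ from comparisons
of affine terms.

\begin{definition}
A finite LCTRS $\cR$ is \emph{functional} if it is terminating and all of the
following hold:
\begin{itemize}
\item the arguments and results of all defined symbols have sort $\INT$,
\item every rule has the form $f(\vec x)\to r\con\theta$, where $\vec x$ are
distinct variables that include those of $r$ and $\theta$, and
\item the constraints of the rules for each $f$ are linear, mutually exclusive and
exhaustive.
\end{itemize}
A \emph{call} is a term whose root is a defined symbol of $\cR$.
\end{definition}

Every ground term then reduces to a unique value.
To establish termination it suffices that call-by-value evaluation of ground terms
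terminates.
Indeed, instantiating the variables of the constraints by values gives an
orthogonal system, and in such a system a term with an innermost reduction to
normal form has no infinite reduction~\cite{OD77}.

Following~\cite{MN18}, we check results by additional rules.
We use a symbol $\chk:\INT\Rightarrow\BOOL$ and
\[
\Rcheck=\{\ \chk(y)\to\true\con{y=0},\quad \chk(y)\to\false\con{y\ne0}\ \}.
\]
For a defined symbol $f$ of $\cR$ and a linear constraint $\varphi$ on its
arguments, let $e_{f,\varphi}$ be the equation
\[
\chk(f(\vec x))\approx\true\con\varphi .
\]
An equation is an \emph{inductive theorem} if its sides are convertible under all
assignments of values that satisfy the constraint.
Hence $e_{f,\varphi}$ is an inductive theorem of $\cR\cup\Rcheck$ iff $f$ returns
$0$ on all arguments that satisfy $\varphi$.
An identity $s=t$ is expressed by taking $f(\vec x)\to s-t$.

\subsection{Holonomic Functions}

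Let $\cF_d$ be the ring of all functions $\Z^d\to\Q$.
Let $\cD_d$ be the $\Q$-algebra of operators generated by multiplication by
$x_1,\dots,x_d$ and by the shifts $S_1^{\pm1},\dots,S_d^{\pm1}$, where $S_i$
replaces $x_i$ by $x_i+1$.
It has no zero divisors, and has the basis $x^\alpha S^\beta$ with $\alpha\in\N^d$
and $\beta\in\Z^d$.
Let $\Gamma_N$ be the span of the basis elements with
$\sum_i(\alpha_i+|\beta_i|)\le N$.
Then $\Gamma_N\Gamma_M\subseteq\Gamma_{N+M}$.

\begin{definition}[\cite{Ber72,Zei90}]
An element $u$ of a left $\cD_d$-module is \emph{holonomic} if
$\dim_\Q\Gamma_Nu=O(N^d)$.
A vector is holonomic if its entries are.
\end{definition}

The holonomic elements form a submodule.
A \emph{holonomic function} is a holonomic element of $\cF_d$.

\subsection{Recurrence Systems}

A \emph{simple term} over a set of defined symbols is a polynomial with integer
coefficients in variables and in calls of these symbols with affine arguments.

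\begin{definition}
\label{def:rec}
A functional LCTRS is a \emph{recurrence system} if its defined symbols can be
divided into a sequence of blocks, each of one of the following kinds:
\begin{itemize}
\item a single symbol whose right-hand sides are simple terms over earlier blocks;
\item symbols $f_1,\dots,f_m$ with the rules
\begin{align*}
f_a(\vec x,k)&\to h_a &&\con{k\le0},\\
f_a(\vec x,k)&\to \textstyle\sum_{b,\beta}p_{ab\beta}(\vec x,k)*f_b(\vec x+\beta,k-1)+g_a
&&\con{k>0},
\end{align*}
where $\beta$ ranges over finitely many integer vectors, the $p_{ab\beta}$ are
polynomials, and $g_a,h_a$ are simple terms over earlier blocks.
The \emph{matrix} $A$ of the block has the entries
$A_{ab}=\sum_\beta p_{ab\beta}(\vec x,k+1)S^\beta$.
\end{itemize}
The system is \emph{holonomic} if all its defined symbols compute holonomic
functions.
\end{definition}

A polynomial is \emph{proper in $k$} if it is a product of a constant and of
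factors $p(\ell)$, where $p$ is a univariate polynomial and $\ell$ is an affine
term in which $k$ has a non-zero coefficient.
A square matrix of operators in $\vec x,k$ that do not shift $k$ is
\emph{admissible} if
\begin{enumerate}
\item[(a)] its entries are combinations of shifts with constant coefficients, or
\item[(b)] it consists of a single polynomial that is proper in $k$, or
\item[(c)] $\vec x$ is empty.
\end{enumerate}
We will see in Lemma~\ref{lem:rec} that a recurrence system with admissible
matrices is holonomic.
This covers factorials, falling factorials, powers of constants, Fibonacci numbers
and binomial coefficients.
It also covers everything built from them by ring operations, affine
substitutions, linear case distinctions and sums between affine bounds.

\begin{example}
\label{ex:bin}
In the following system, all matrices are of kind (a):
\[
\begin{array}{l@{\qquad}l}
\symb{d}(m)\to1\con{m=0} & \symb{d}(m)\to0\con{m\ne0}\\
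\symb{bin}(m,n)\to\symb{d}(m)\con{n\le0} &
\symb{bin}(m,n)\to\symb{bin}(m,n-1)+\symb{bin}(m-1,n-1)\con{n>0}\\
\symb{row}(n,k)\to0\con{k\le0} &
\symb{row}(n,k)\to\symb{row}(n,k-1)+\symb{bin}(k-1,n)\con{k>0}\\
\symb{pow}(n)\to1\con{n\le0} & \symb{pow}(n)\to2*\symb{pow}(n-1)\con{n>0}
\end{array}
\]
\end{example}

\subsection{Summation Programs and Their Conversion to LCTRSs}

Fix a holonomic recurrence system $\cR_0$, possibly empty.
Program variables are divided into \emph{parameters}, \emph{counters}, and
\emph{accumulators} $z_1,\dots,z_m$.
We put $z_0=1$.
Commands are given by
\begin{align*}
C ::={}& \textstyle z_a:=q*z_a+\sum_{0\le b<a}p_b*z_b \mid \mathbf{skip}\mid C;C
\mid \mathbf{if}(\theta)\{C\}\,\mathbf{else}\,\{C\}\\
&\mid i:=\ell;\ \while(\ell'>i)\{\,C;\ i:=i+1\,\}.
\end{align*}
Every loop has its own counter $i$, and we call the command $C$ in it its
\emph{body}.
A line is \emph{inside} a loop if it lies between the $\while$ line and the closing
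brace, both included.
The \emph{indices} of a line are the parameters and the counters of the loops that
it is inside.
In each command, $q$ and $p_b$ are simple terms over $\cR_0$, $\theta$ is linear,
and $\ell,\ell'$ are affine.
Their variables must be indices of the first line of the command.
We call $q$ the \emph{multiplier}.
An assignment is at the \emph{top level} of a body if it is in no inner loop or
conditional.

\begin{definition}
\label{def:prog}
Such a command $P$ is a \emph{summation program} if, for every loop and every
accumulator $z_a$, one of the following holds:
\begin{enumerate}
\item[(R)] some assignment to $z_a$ at the top level of the body has multiplier
$0$;
\item[(P)] the assignments to $z_a$ at the top level of the body have multipliers
that are proper in the counter of the loop, and all other assignments to $z_a$ in
the body have multiplier $1$.
\end{enumerate}
An \emph{equational triple} is a Hoare triple $\{\varphi\}\,P\,\{p=0\}$ such that
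$\varphi$ is linear and $p=\sum_{a=0}^m p_a*z_a$, where the $p_a$ are simple terms
over $\cR_0$ in the parameters.
\end{definition}

The running example of~\cite{MN18}, with its two initial assignments exchanged, is
an equational triple with $p=2z-x(x+1)$.

\begin{example}
\label{ex:prog}
The following summation program $\Pbin$ has the parameter $n$ and makes no calls:
\[
\begin{array}{l}
u:=1;\ j:=0;\ \while(n>j)\{\,u:=(2j+2)*u;\ j:=j+1\,\};\\
t:=1;\ s:=1;\ k:=0;\
\while(n>k)\{\,t:=(n-k)*t;\ s:=(k+1)*s+t;\ k:=k+1\,\}
\end{array}
\]
For $n\ge0$ it ends with $u=2^nn!$ and $s=n!\sum_{i=0}^n\binom ni$.
Thus $\{n\ge0\}\,\Pbin\,\{s-u=0\}$ holds.
\end{example}

We convert programs as in~\cite{MN18}.
Every line $j$ has a symbol $\st_j$ whose arguments $\vec x$ are all program
variables.
An assignment $v:=e$ gives the rule
$\st_j(\vec x)\to\st_{j+1}(\vec x)\{v\mapsto e\}$.
A test gives two rules, constrained by the test and by its negation.
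A $\mathbf{skip}$, an $\mathbf{else}$ line or a closing brace gives an
unconditional rule to the line executed next.
We make one change: the symbols $\st_j$ have result sort $\INT$, and the blank last
line $e$ has the rule $\st_e(\vec x)\to p$.
Let $\cR_P$ consist of these rules and $\cR_0$.

For a line $j$ inside loops whose $\while$ lines are $j_1<\dots<j_h$, put
\begin{equation}
\label{eq:measure}
\mu_P(j,\vec x)=(e-j_1,r_1,\dots,e-j_h,r_h,e-j,0,\dots,0),
\end{equation}
padded to a fixed length.
For a loop with counter $i$ and bound $\ell'$, the entry $r$ is $3\max(0,\ell'-i)$
on its $\while$ line, $3\max(0,\ell'-i)+1$ on its closing brace, and
$3\max(0,\ell'-i-1)+2$ on the other lines inside it.
This tuple depends only on $j$ and the indices of $j$, and it decreases
lexicographically in every step from every state.
Hence $\cR_P$ is functional.
The triple holds, in the sense of total correctness, iff $e_{\st_1,\varphi}$ is an
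inductive theorem of $\cR_P\cup\Rcheck$.

\section{Induction Tableaux}
\label{sec:tableaux}

In this section, we define the certificates that replace proof tableaux of Hoare
logic.
Fix a functional LCTRS $\cR$.

A \emph{formula} is built by $\neg,\land,\lor$ from comparisons of terms of sort
$\INT$, which may contain calls.
We write $\Phi\supset\Psi$ for $\neg\Phi\lor\Psi$, because the symbol
$\Longrightarrow$ is reserved for Section~\ref{sec:trans}.
A formula is \emph{elementary} if it is a propositional consequence of finitely
many substitution instances of call-free formulas, each of which is either linear
and valid over $\Z$, or valid over $\mathbb R$.
The \emph{axioms} of $\cR$ are
\begin{itemize}
\item $\theta\supset f(\vec x)=r$ for each rule $f(\vec x)\to r\con\theta$, and
\item $u-v=0\supset f(\dots,u,\dots)=f(\dots,v,\dots)$ for each argument position
of each defined symbol, where $u$, $v$ and the remaining arguments are distinct
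variables.
\end{itemize}
A \emph{measure} is a function into some $\N^r$ that is given by affine terms on
finitely many regions defined by linear constraints.

\begin{definition}
An \emph{induction tableau} is a sequence $\Phi_1,\dots,\Phi_n$ of formulas.
Each $\Phi_j$ is either an axiom, or is annotated with a measure $\mu_j$ and
finitely many \emph{hypotheses} $(\theta_h,i_h,\sigma_h)$.
A hypothesis consists of a linear constraint, called its \emph{guard}, a number
$i_h\le j$, and a substitution.
We require that
\begin{itemize}
\item $\bigl(\bigwedge_h(\theta_h\supset\Phi_{i_h}\sigma_h)\bigr)\supset\Phi_j$ is
elementary, and
\item if $i_h=j$, then $\sigma_h$ maps the variables of $\mu_j$ to affine terms, and
$\theta_h$ implies $\mu_j\sigma_h<_{\mathit{lex}}\mu_j$.
\end{itemize}
A formula is \emph{provable} if it is the last formula of an induction tableau.
\end{definition}

When the instances that witness the first condition are listed, a tableau can be
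checked by decision procedures for linear integer arithmetic and real arithmetic.

We use three immediate facts.
First, provable formulas are true for all values of their variables, by induction
on $(j,\mu_j)$.
Second, tableaux can be concatenated, so provability is closed under substitution,
elementary consequence, and replacement of equal arguments in calls.
Third, every true ground equation is provable, by following call-by-value
evaluation with instances of the axioms.

\begin{example}
For Example~\ref{ex:bin}, the axioms followed by
\begin{align*}
&n\ge0\land(m<0\lor m>n)\supset\symb{bin}(m,n)=0,\\
&n\ge0\supset\symb{row}(n+1,k)=\symb{row}(n,k)+\symb{row}(n,k-1),\\
&n\ge0\supset\symb{row}(n,n+1)=\symb{pow}(n)
\end{align*}
form an induction tableau, with the measures $\max(0,n)$, $\max(0,k)$ and
$\max(0,n)$.
Unlike a loop invariant, the second formula relates runs on different inputs.
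\end{example}

\section{Rewriting Induction on LCTRSs}
\label{sec:ri}

In this section, we recall the inference rules of~\cite{FKN17}, in the
presentation of~\cite{MN18}.
Let $\cR'$ be a terminating LCTRS whose ground normal forms are constructor terms.
In our case, $\cR'=\cR\cup\Rcheck$.
A position is \emph{basic} if the subterm there is a defined symbol applied to
constructor terms, which here are variables and values.
The relation $\RI$ acts on pairs $(\cE,\cH)$ of a set of constrained equations and
a set of rules.
The two sides of an equation may be exchanged.

\begin{description}
\item[\textsc{Expansion}]
Choose $s\approx t\con\varphi$ in $\cE$ and a basic position $\pi$ of $s$.
Replace the equation by all $(s[r]_\pi\approx t\con{\varphi\land\psi})\gamma$, where
$\ell\to r\con\psi$ is a renamed rule of $\cR'$ and $\gamma$ is a most general
unifier of $s|_\pi$ and $\ell$.
Add $s\to t\con\varphi$ to $\cH$.
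\item[\textsc{CaseSplitting}]
Do the same without adding a rule.
\item[\textsc{Simplification}]
Rewrite an equation with $\cR'\cup\cH$ or by a calculation, regarding $\approx$ as
a function symbol.
\item[\textsc{Deletion}]
Remove an equation with identical sides or an unsatisfiable constraint.
\item[\textsc{Generalization}]
Replace an equation by a more general one.
We need three cases: replacing the constraint by one that it implies, passing to an
equivalent equation, and replacing subterms by fresh variables, with one variable
for each distinct subterm.
\item[\textsc{Postulate}]
Add an equation to $\cE$.
\end{description}

The last rule and the last two cases of \textsc{Generalization} belong
to~\cite{FKN17} and are not used in~\cite{MN18}.
An inference sequence $(\cE,\emptyset)\RI^*(\emptyset,\cH)$ is \emph{valid} if
$\cR'\cup\cH$ is terminating.

\begin{theorem}[\cite{FKN17,MN18}]
\label{thm:sound}
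If there is a valid inference sequence from $(\cE,\emptyset)$, then the equations
in $\cE$ are inductive theorems of $\cR'$.
\end{theorem}

\section{Transforming an Induction Tableau into an Inference Sequence of RI}
\label{sec:trans}

In this section, we first explain the idea of the transformation and then prove
that it gives valid sequences.

\subsection{Overview}

The measure of a tableau may be unrelated to the recursion of $\cR$.
Orienting its equations between integer terms could therefore destroy termination.
We instead use only hypotheses of sort $\BOOL$.

Suppose that $\Phi$ follows from $\theta\supset\Phi\sigma$.
Let $M$ be $\Phi$ together with trivially true conjuncts that record the values of
its variables.
We prove $(\chk(y)\Longrightarrow M)\approx\true$, and in the essential case the
left-hand side changes as follows:
\[
(\chk(y)\Longrightarrow M)\ \leadsto\ (\true\Longrightarrow M)\ \leadsto\
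\Phi\lor(\chk(y')\Longrightarrow M\sigma)\ \leadsto\ \Phi\lor\true .
\]
Here $y'$ is constrained to be $0$ exactly when $\theta$ holds.
The first step is \textsc{Expansion}, which makes the induction hypothesis
available without unfolding the program.
The second step uses a lemma that expresses the induction step, and the third uses
the hypothesis.
The second step can be repeated only after $\chk(y')$ has become $\true$, and in
that case the measure has decreased.

\subsection{Formalization}

For a term $s$ of sort $\BOOL$, let $s^\circ$ be obtained by replacing the maximal
calls by fresh variables, using one variable for each distinct call, and then
replacing each $\chk(t)$ by $t=0$.

\begin{lemma}
\label{lem:close}
Let $s,t$ have sort $\BOOL$.
If $\varphi$ implies $s^\circ=t^\circ$, then
$(\cE\uplus\{s\approx t\con\varphi\},\cH)\RI^*(\cE,\cH)$.
\end{lemma}
\begin{proof}
By \textsc{Generalization}, replace the maximal calls by variables, and then add
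$v=v$ to the constraint for every variable $v$.
Use calculations to turn each argument of $\chk$ into a variable or a value, and
remove the occurrences of $\chk$ by \textsc{CaseSplitting}.
Further calculations turn both sides of each resulting equation into variables or
values.
By the assumption, these are equal under the constraint.
So the equation is equivalent to one with identical sides, and
\textsc{Generalization} and \textsc{Deletion} remove it.
\end{proof}

If $\Psi$ is elementary, then $\Psi^\circ$ is valid over $\Z$.
This is because replacing maximal calls turns an instance of a call-free formula
into another instance of the same formula.

Now let $\Phi_1,\dots,\Phi_n$ be an induction tableau whose last formula is
$\varphi\supset f(\vec x\,')=0$.
Let $\vec x=x_1,\dots,x_d$ list all variables of the tableau.
If $\Phi_j$ is an axiom of the second kind, let $\hat\Phi_j$ be $\Phi_j$ with
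$u-v=0$ replaced by $\chk(u-v)$.
Otherwise let $\hat\Phi_j=\Phi_j$.
With $\land$ associated to the right, put
\[
M_j\ =\ (j=j)\land(x_1=x_1)\land\dots\land(x_d=x_d)\land\chk(0)\land\hat\Phi_j .
\]
Let $\cH$ consist of the following rules, where $y$ and the $y_h$ are fresh
variables:
\begin{align*}
(A_j)\quad &(\chk(y)\Longrightarrow M_j)\to\true,\\
(B_j)\quad &(\true\Longrightarrow M_j)\to
\Phi_j\lor\textstyle\bigwedge_h\bigl(\chk(y_h)\Longrightarrow M_{i_h}\sigma_h\bigr)
\con{\vec x=\vec x\land\textstyle\bigwedge_h((y_h=0)=\theta_h)},\\
(G)\quad &\chk(f(\vec x\,'))\to(\chk(0)\Longrightarrow M_n)
\con{\varphi\land\vec x=\vec x}.
\end{align*}
The rule $(B_j)$ is present only if $\Phi_j$ is not an axiom, and $h$ ranges over
the hypotheses of $\Phi_j$.

\begin{lemma}
\label{lem:sequence}
$(\{e_{f,\varphi}\},\emptyset)\RI^*(\emptyset,\cH)$.
\end{lemma}
\begin{proof}
We add the rules for $j=1,\dots,n$ in turn.
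If $\Phi_j$ is not an axiom, postulate $(B_j)$ as an equation and apply
\textsc{Expansion} at $\chk(0)$ in its left-hand side.
This adds $(B_j)$.
Under the constraint, the big conjunction implies $\Phi_j$ even after the calls are
replaced by variables, by the first condition on tableaux.
So Lemma~\ref{lem:close} removes the resulting equations.

Next, postulate $(A_j)$ as an equation and apply \textsc{Expansion} at $\chk(y)$.
This adds $(A_j)$.
Lemma~\ref{lem:close} removes the case $y\ne0$.
In the remaining equation $(\true\Longrightarrow M_j)\approx\true$, add
$\vec x=\vec x$ to the constraint.
There are three cases.
\begin{itemize}
\item $\Phi_j$ is the axiom of a rule $g(\vec v)\to r\con\theta$.
Apply \textsc{CaseSplitting} at $g(\vec v)$.
In each branch, either $g(\vec v)$ has become $r$ or the constraint contradicts
$\theta$.
So Lemma~\ref{lem:close} applies.
\item $\Phi_j$ is an axiom of the second kind.
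Calculate $u-v$ and apply \textsc{CaseSplitting} at the enclosing $\chk$.
In the branch where $u=v$, pass to the equivalent equation in which the two calls
are identical.
Lemma~\ref{lem:close} applies to both branches.
\item Otherwise, simplify with $(B_j)$.
This is possible because adding its conditions on the fresh variables $y_h$ gives
an equivalent equation.
Since $i_h\le j$, the rules $(A_{i_h})$ are available, and they rewrite all
conjuncts to $\true$.
Lemma~\ref{lem:close} removes the result.
\end{itemize}

Finally, postulate $(G)$ and apply \textsc{Expansion} at $f(\vec x\,')$ in its
left-hand side.
In each branch, rewrite the occurrence of $f(\vec x\,')$ in $M_n$ with the same
rule of $\cR$, and apply Lemma~\ref{lem:close}.
In $e_{f,\varphi}$, add $\vec x=\vec x$ to the constraint.
Then $(G)$ and $(A_n)$ rewrite its left-hand side to $\true$, and
\textsc{Deletion} ends the sequence.
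\end{proof}

\begin{lemma}
\label{lem:termination}
$\cR\cup\Rcheck\cup\cH$ is terminating.
\end{lemma}
\begin{proof}
Terms of sort $\INT$ have no subterm of sort $\BOOL$, so they terminate because
$\cR$ does.
A step at the root of a term of sort $\BOOL$ yields a value, unless it uses some
$(B_j)$ or $(G)$.
By structural induction, it therefore suffices to show that the right-hand side of
every applicable instance of these rules terminates.

Call a term of sort $\BOOL$ \emph{plain} if it does not contain $\Longrightarrow$
and every argument of $\chk$ in it is a value or has the root $-$.
No rule of $\cH$ applies to a plain term, and its reducts are plain.
Hence plain terms terminate.
All instances of $\Phi_j$ and $M_j$ are plain.

Consider an instance of $(B_j)$ in which $\vec x$ has the values $\vec a$.
We use induction on $(j,\mu_j(\vec a))$.
Since root steps at $\land$ and $\lor$ yield values, we only have to consider the
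subterms
\[
\chk(c_h)\Longrightarrow M_{i_h}\sigma_h\{\vec x\mapsto\vec a\},
\]
where $c_h$ is the value of $y_h$.
Both arguments are plain.
Suppose that steps below the root produce a redex of $(B_{j'})$ with values
$\vec a\,'$.
Then $\chk(c_h)$ has become $\true$, so $\theta_h$ holds at $\vec a$.
In the second argument, no step has occurred at or above the first $d+1$
equations, since it would have left a value there.
Comparing these equations shows that $j'=i_h$ and that $\vec a\,'$ is the value of
$\vec x\sigma_h$ at $\vec a$.
Thus $j'<j$, or $j'=j$ and $\mu_j(\vec a\,')<_{\mathit{lex}}\mu_j(\vec a)$.
By the induction hypothesis, the result of the root step terminates.
This settles the rules $(B_j)$.

An instance of the right-hand side of $(G)$ has the root $\Longrightarrow$ and
plain arguments, so it terminates as well.
\end{proof}

Lemmas~\ref{lem:sequence} and~\ref{lem:termination} give the following result.

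\begin{theorem}
\label{thm:trans}
Let $\cR$ be functional.
An induction tableau for $\varphi\supset f(\vec x)=0$ can be effectively
transformed into a valid inference sequence for $e_{f,\varphi}$ over
$\cR\cup\Rcheck$.
\end{theorem}

The construction never tests validity of a constraint or termination.
All side conditions follow from the conditions on the tableau and from the
definitions of fresh variables.

\section{Constructing Induction Tableaux}
\label{sec:complete}

In this section, we show that every true goal for our systems and programs has an
induction tableau.

\subsection{Overview}

A holonomic function satisfies so many recurrences that finitely many values
determine it.
These recurrences would be good lemmas, but they have to be proved as well,
including at the points where their coefficients vanish.
We achieve this by counting dimensions among expressions modulo provable equality.
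Every recurrence found by such a count is then provable at all points.

Fix a functional LCTRS.
For a linear constraint $\theta$, let the \emph{indicator} $\ind\theta$ stand for
$1$ if $\theta$ holds and for $0$ otherwise.
An \emph{expression} is a polynomial over $\Q$ in indicators and terms of sort
$\INT$.
For an expression $u$, we read $u=0$ as the formula obtained by clearing
denominators and distinguishing the cases for the indicators.
Thus indicators are only a notation.

The expressions $u$ in $x_1,\dots,x_d$ for which $u=0$ is provable form an ideal.
Let $\cA_d$ be the quotient ring.
Substituting affine terms in $d'$ variables induces a ring homomorphism
$\cA_d\to\cA_{d'}$, and these homomorphisms compose as the affine maps do.
In particular, $\cA_d$ is a left $\cD_d$-module.
Evaluation $u\mapsto\val u$ is a ring homomorphism $\cA_d\to\cF_d$ that commutes
with affine substitutions.
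So if $u$ is holonomic in $\cA_d$, then $\val u$ is a holonomic function.

\subsection{Holonomic Expressions}

For functions, the next lemma is classical~\cite{Lip89,Zei90}.
We give a proof that also works modulo provability.

\begin{lemma}
\label{lem:closure}
The following hold both in the rings $\cF_d$ and in the rings $\cA_d$.
\begin{enumerate}
\item For $d=1$, an element annihilated by a non-zero operator is holonomic.
\item Sums, products and affine substitutions of holonomic elements are holonomic.
\item Polynomials and indicators are holonomic.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $Pu=0$ with $0\ne P\in\Gamma_r$, then $\Gamma_{N-r}P$ annihilates $u$.
Hence $\dim\Gamma_Nu\le\dim\Gamma_N-\dim\Gamma_{N-r}=(N+1)^2-(N-r+1)^2=O(N)$.

(2) Sums are clear.
Let $u(\vec x,k)$ be holonomic in $d+1$ variables, and put $u_0=u(\vec x,0)$.
Choose operators $P_1,\dots,P_s\in\Gamma_N$ in $\vec x$ such that the $P_lu_0$ form
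a basis of $\Gamma_Nu_0$.
Let $L_0,\dots,L_N$ be the Lagrange polynomials for the points $0,\dots,N$.
The elements
\[
L_j(k)\,S_k^{-j}P_l\,u\qquad(0\le j\le N,\ 1\le l\le s)
\]
lie in $\Gamma_{3N}u$.
They are linearly independent, because substituting $k=j$ into a combination with
coefficients $c_{jl}$ gives $\sum_lc_{jl}P_lu_0$.
Thus $(N+1)s=O(N^{d+1})$, and $u_0$ is holonomic.

Now let $u(\vec x)$ be holonomic in $d$ variables, and let $\lambda(\vec y)$ be a
tuple of affine terms in $d'$ other variables.
Put $\tilde u=u(\vec x+\lambda(\vec y))$.
For some constant $c$, the space $\Gamma_N\tilde u$ is contained in the span of the
elements $y^\gamma\cdot(Pu)(\vec x+\lambda(\vec y))$ with $|\gamma|\le N$ and
$P\in\Gamma_{cN}$.
So its dimension is $O(N^{d'+d})$, and $\tilde u$ is holonomic.
Setting the variables $\vec x$ to $0$ one at a time shows that $u(\lambda(\vec y))$
is holonomic.

If $u$ and $v$ are holonomic, then so is $u(\vec x)v(\vec y)$, because
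$\Gamma_N(u(\vec x)v(\vec y))$ lies in the span of the products of elements of
$\Gamma_Nu$ and $\Gamma_Nv$.
Substituting $\vec x$ for $\vec y$ gives the product.

(3) The space $\Gamma_N1$ is spanned by the monomials of degree at most $N$.
So $1$, and hence every polynomial, is holonomic.
The indicator $\ind{x\ge0}$ is annihilated by $x(1-S^{-1})$, and this fact is
elementary.
Every indicator is a polynomial in affine substitutions of $\ind{x\ge0}$.
\end{proof}

The next proof uses recurrences whose coefficients contain only one variable.
This device goes back to Fasenmyer; see~\cite{Lip89,WZ92}.

\begin{lemma}
\label{lem:zero}
If $u$ is holonomic in $\cA_d$ and $\val u=0$, then $u=0$ in $\cA_d$.
\end{lemma}
\begin{proof}
For $d=0$, this holds because true ground equations are provable.
Let $d>0$.
It suffices to prove $\ind{\vec x\ge0}\,u(\pm x_1,\dots,\pm x_d)=0$ for every choice
of signs.
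Let $v$ be one of these elements.
It is holonomic by Lemma~\ref{lem:closure}, and $\val v=0$.

Fix $i$.
The operators in $\Gamma_N$ whose coefficients contain only $x_i$ form a space whose
dimension grows like $N^{d+1}$.
So a non-zero one annihilates $v$.
Multiplying it from the left by the inverse of its lexicographically largest shift,
we obtain a provable equation
\begin{equation}
\label{eq:celine}
p_i(x_i)\,v(\vec x)=\sum_{\beta<_{\mathit{lex}}0}p_{i\beta}(x_i)\,v(\vec x+\beta)
\end{equation}
with a finite sum and $p_i\ne0$.
Choose $B\in\N$ larger than all real roots of $p_1,\dots,p_d$.
The ground equations $v(\vec a)=0$ for $\vec a\in\{0,\dots,B\}^d$ are true, and
hence provable.

We append $v=0$ to a tableau containing all these equations.
The measure is $(\max(0,x_1),\dots,\max(0,x_d))$.
For each $\beta$ in one of the equations~\eqref{eq:celine}, we take the hypothesis
$v(\vec x+\beta)=0$ with the guard $\vec x\ge0\land\vec x+\beta\ge0$.
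The measure decreases under this guard.

It remains to check the induction step.
If $\vec x\ge0$ fails, then $v(\vec x)=0$ because of the indicator.
Otherwise every $v(\vec x+\beta)$ is $0$, by its hypothesis or by its indicator.
So $p_i(x_i)v(\vec x)=0$ for all $i$.
If some $x_i>B$, then real arithmetic gives $v(\vec x)=0$.
If not, linear integer arithmetic shows that $\vec x$ is one of the points
$\vec a$.
\end{proof}

We next pass through one loop.
Let $\cD'$ be the subring of $\cD_{d+1}$ consisting of the operators in $\vec x,k$
that do not shift $k$.
It is an iterated skew Laurent polynomial ring over $\Q[\vec x,k]$, and is therefore
left Noetherian~\cite[Theorem~1.4.5]{MR01}.
Related reductions and chain arguments are used to certify identities
in~\cite{Kau07,KKZ09}.

\begin{lemma}
\label{lem:loop}
Let $F\in\cA_{d+1}^m$, and let $A$ be an $m\times m$ matrix over $\cD'$.
Suppose that $\ind{k<0}F=0$ and that $v=S_kF-AF$ is holonomic in $\cA_{d+1}$.
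If $\val F$ is holonomic, then $F$ is holonomic in $\cA_{d+1}$.
\end{lemma}
\begin{proof}
Let $F_a$ be an entry of $F$.
It suffices to show that every operator $P$ with $P\val{F_a}=0$ satisfies $PF_a=0$,
since then $\dim\Gamma_NF_a=\dim\Gamma_N\val{F_a}$.
As $S_k$ is invertible, we may assume that $P$ contains no negative power of $S_k$.
Put $u=PF_a$, so that $\val u=0$.

Using $S_kF=AF+v$ repeatedly, we can write
\[
S_k^ju=\rho_jF+t_j\qquad(j\ge0),
\]
where $\rho_j$ is a row vector over $\cD'$ and $t_j$ is holonomic.
Since $\cD'$ is left Noetherian, there are $s$ and $C_j\in\cD'$ with
$\rho_s=\sum_{j<s}C_j\rho_j$.
Multiplication by $\ind{k<0}$ commutes with $\cD'$.
Hence
\[
S_k^su-\sum_{j<s}C_jS_k^ju=t_s-\sum_{j<s}C_jt_j
\qquad\text{and}\qquad
\ind{k<0}u=\ind{k<0}t_0 .
\]
The left-hand sides have the value $0$, and the right-hand sides are holonomic.
By Lemma~\ref{lem:zero}, both elements are $0$ in $\cA_{d+1}$.

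Thus it is provable that $u(\vec x,k)=0$ for $k<0$.
After replacing $k$ by $k-s$, it is also provable that $u(\vec x,k)$ is a
combination, with polynomial coefficients, of finitely many $u(\vec x+\beta,k-l)$
with $l\ge1$.
Take these instances as hypotheses, with the guard $k\ge0$ and the measure
$\max(0,k+1)$.
This proves $u=0$.
\end{proof}

For admissible matrices, the assumption on $\val F$ holds automatically.
The first case below is Bernstein's localization argument~\cite{Ber72}.

\begin{lemma}
\label{lem:admissible}
Let $F\in\cF_{d+1}^m$ vanish for $k<0$, and let $A$ be admissible.
If $v=S_kF-AF$ is holonomic, then so is $F$.
\end{lemma}
\begin{proof}
(a) The operator $\delta=\det(I-S_k^{-1}A)$ has constant coefficients.
Multiplying $(I-S_k^{-1}A)F=S_k^{-1}v$ by the adjugate matrix shows that each
$\delta F_a$ is holonomic.
Every term of $\delta-1$ contains a negative power of $S_k$.
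So $\delta$ is injective on the functions that vanish for all $k$ below some bound,
and these include the elements of $\Gamma_NF_a$.
For each variable $y$, the operator $\delta_y=\delta y-y\delta$ has constant
coefficients, and
\[
\delta^{n+1}y=\bigl(y\delta+(n+1)\delta_y\bigr)\delta^n .
\]
Applying this once for each variable in a monomial gives
$\delta^{N+1}\Gamma_N\subseteq\Gamma_{cN}\delta$ for a constant $c$.
Therefore $\dim\Gamma_NF_a\le\dim\Gamma_{cN}\delta F_a$, and $F_a$ is holonomic.
In particular, $\ind{t\ge0}c^t$ is holonomic for every constant $c$, and
$\sum_{0\le j<t}u(\vec y,j)$ is holonomic whenever $u$ is.

(b) Let $A=q(\vec x,k)$.
Then
\[
F(\vec x,k)=\sum_{0\le j\le k}v(\vec x,j-1)\prod_{j\le i<k}q(\vec x,i).
\]
By (a) and Lemma~\ref{lem:closure}, it suffices to show that
$\Pi(n,t)=\ind{t\ge0}\prod_{0\le i<t}p(n+ai)$ is holonomic for every non-zero
univariate polynomial $p$ and every integer $a\ne0$.
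Choose $\gamma:\Z\to\Q\setminus\{0\}$ such that $\gamma(n+a)=p(n)\gamma(n)$ whenever
$p(n)\ne0$.
Then $\gamma$ is annihilated by $p\cdot(S^a-p)$, and $1/\gamma$ by $p\cdot(pS^a-1)$.
So both are holonomic.
With $\rho$ ranging over the integer roots of $p$, we have
\[
\Pi(n,t)=\ind{t\ge0}\,\frac{\gamma(n+at)}{\gamma(n)}
\prod_\rho\Bigl(1-\sum_{0\le i<t}\ind{n+ai=\rho}\Bigr),
\]
which is holonomic.

(c) For a constant $c$ and all $j\ge0$, every entry of $S_k^jF$ is a combination of
entries of $F$ with polynomial coefficients of degree at most $cj$, plus an element
of $\sum_b\Gamma_{cj}v_b$.
The operators in $S_k^N\Gamma_N$ contain only the shifts $S_k^0,\dots,S_k^{2N}$ and
have coefficients of degree at most $N$.
As $k$ is the only variable, $\dim\Gamma_NF_a=\dim S_k^N\Gamma_NF_a=O(N)$.
\end{proof}

\subsection{Application to Recurrence Systems and Summation Programs}

\begin{lemma}
\label{lem:rec}
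Suppose that every block of the second kind in a recurrence system has an
admissible matrix or computes holonomic functions.
Then, for every defined symbol $f$ of arity $d$, the element $f(x_1,\dots,x_d)$ is
holonomic in $\cA_d$.
In particular, the system is holonomic.
\end{lemma}
\begin{proof}
We use induction on the blocks.
Simple terms over earlier blocks are holonomic by Lemma~\ref{lem:closure}.
For a block of the first kind with rules $f(\vec x)\to r_l\con{\theta_l}$, we have
$f=\sum_l\ind{\theta_l}r_l$.
For a block of the second kind, put $F=\ind{k\ge0}(f_1,\dots,f_m)$.
The axioms give
\[
S_kF-AF=\ind{k\ge0}\,g(\vec x,k+1)+\ind{k=-1}\,h(\vec x,0),
\]
which is holonomic.
The vector $\val F$ is holonomic by Lemma~\ref{lem:admissible}, or by the assumption
and Lemma~\ref{lem:closure}.
Hence $F$ is holonomic by Lemma~\ref{lem:loop}, and so is $f_a=F_a+\ind{k<0}h_a$.
\end{proof}

Now let the underlying system be $\cR_P$.
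It has no symbols for the sums computed by individual loops, so we recover them
from the symbols $\st_j$.
For a line $j$, let $\nu_0$ be the substitution that maps to $0$ all accumulators
and all counters that are not indices of $j$.
For $a\ge1$, let $\nu_a$ be the same except that it maps $z_a$ to $1$.
Put
\[
w_j^0=\st_j(\vec x)\nu_0,\qquad
w_j^a=\st_j(\vec x)\nu_a-\st_j(\vec x)\nu_0\quad(1\le a\le m).
\]
These are terms in the indices of $j$.

\begin{lemma}
\label{lem:linear}
For every line $j$, the equation $\st_j(\vec x)=\sum_{a=0}^mz_aw_j^a$ is provable.
\end{lemma}
\begin{proof}
Call this equation $\Lambda_j$.
With a fresh variable $y$, we prove $\bigwedge_j(y=j\supset\Lambda_j)$ using the
measure $\mu_P(y,\vec x)$ of~\eqref{eq:measure}, which we take to be zero if $y$ is
not a line.
For the last line, $\Lambda_j$ follows from instances of its rule and the form
of $p$.

For each rule $\st_j(\vec x)\to\st_{j'}(\vec x)\tau\con\theta$, take $m+2$
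hypotheses with the guard $y=j\land\theta$.
Their substitutions are $\tau$, and $\tau$ followed by $\nu_a$ for $0\le a\le m$,
each extended by $y\mapsto j'$.
Both $\theta$ and the images under $\tau$ of the indices of $j'$ depend only on the
indices of $j$, which the $\nu_a$ leave unchanged.
So the measure decreases for all these hypotheses.

Put $E=(\sum_az_aw_{j'}^a)\tau$.
Under the guard, the hypotheses and the axiom of the rule give $\st_j(\vec x)=E$
and $\st_j(\vec x)\nu_a=E\nu_a$ for all $a$.
By the form of assignments, $E$ can be rearranged as $\sum_az_a\alpha_a$, where the
$\alpha_a$ are terms in the indices of $j$.
Hence $w_j^a=\alpha_a$ for all $a$, and $\Lambda_j$ follows.
\end{proof}

\begin{lemma}
\label{lem:prog}
For a summation program with $d$ variables, every $\st_j(\vec x)$ is holonomic in
$\cA_d$.
\end{lemma}
\begin{proof}
All equations and holonomicity claims in this proof are modulo provability.
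Simple terms over $\cR_0$ are holonomic by Lemma~\ref{lem:rec}.
By Lemma~\ref{lem:linear}, it suffices to show that all $w_j^a$ are holonomic.
We use downward induction on $a$.
Fix $a$, and write $u\equiv u'$ if $u-u'$ is holonomic.
There are no assignments to $z_0$, so every loop satisfies (P) for $a=0$.

For a command $C$, let $\In(C)$ and $\Out(C)$ be $w_j^a$ for its first line and for
the line after it.
We apply Lemma~\ref{lem:linear} to both sides of each rule, and compare the
coefficients of $z_a$ by substituting zero and unit vectors.
This gives the following equations.
\begin{itemize}
\item For an assignment to $z_a$ with multiplier $q$, we have $\In(C)=q\,\Out(C)$.
For an assignment to $z_b$ on line $j$ with $b>a$, we have
$\In(C)=\Out(C)+p_aw_{j+1}^b\equiv\Out(C)$.
For $b<a$ and for $\mathbf{skip}$, we have $\In(C)=\Out(C)$.
\item For a conditional with branches $C_1,C_2$, we have
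$\Out(C_1)=\Out(C_2)=\Out(C)$ and
$\In(C)=\ind\theta\In(C_1)+\ind{\neg\theta}\In(C_2)$.
\item For a loop with body $B$, let $h(\vec c,i)$ be $w_j^a$ for its $\while$ line,
where $\vec c$ are the indices other than $i$.
Then $\In(C)=h(\vec c,\ell)$, $\Out(B)=h(\vec c,i+1)$, and
\begin{equation}
\label{eq:head}
h=\ind{i\ge\ell'}\Out(C)+\ind{i<\ell'}\In(B).
\end{equation}
On the closing brace, $w_j^a$ equals $h$.
\end{itemize}

\emph{Claim 1.}
Suppose that
$u(\vec c,i)=\ind{i\ge\ell'}u_0(\vec c)+\ind{i<\ell'}\bigl(Q\,u(\vec c,i+1)+g\bigr)$,
where $u_0$ and $g$ are holonomic and $Q$ is proper in $i$.
Then $u$ is holonomic.

Put $F(\vec c,k)=\ind{k\ge0}u(\vec c,\ell'-k)$ and $A=Q(\vec c,\ell'-k-1)$.
Then $A$ is proper in $k$, and
\[
S_kF-AF=\ind{k\ge0}\,g(\vec c,\ell'-k-1)+\ind{k=-1}\,u_0 .
\]
By Lemmas~\ref{lem:admissible} and~\ref{lem:loop}, $F$ is holonomic.
Hence so is $u=F(\vec c,\ell'-i)+\ind{i>\ell'}u_0$.

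\emph{Claim 2.}
If all assignments to $z_a$ in $C$ have multiplier $1$, then $\In(C)\equiv\Out(C)$.

We use induction on $C$, and only loops need an argument.
The induction hypothesis gives $\In(B)\equiv h(\vec c,i+1)$.
By~\eqref{eq:head}, Claim~1 applies to $u=h-\Out(C)$ with $u_0=0$ and $Q=1$.
Substituting $\ell$ for $i$ gives the claim.

\emph{Claim 3.}
If $\Out(C)$ is holonomic, then $w_j^a$ is holonomic for every line $j$ of $C$.

We use induction on the size of $C$, and again only loops need an argument.
It suffices to show that $h$ is holonomic, since then $\Out(B)$ is holonomic and
the induction hypothesis applies to $B$.
In case (R), $w_j^a=0$ on the line of the assignment with multiplier $0$.
The induction hypothesis for the part of $B$ before that line, if there is one,
shows that $\In(B)$ is holonomic.
So $h$ is holonomic by~\eqref{eq:head}.
In case (P), Claim~2 applies to the inner loops and conditionals of $B$.
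Therefore $\In(B)\equiv Q\,h(\vec c,i+1)$, where $Q$ is the product of the
multipliers of $z_a$ at the top level.
As $Q$ is proper in $i$, Claim~1 applies to $u=h$.

Finally, $\Out(P)$ is the coefficient of $z_a$ in $p$, which is a simple term.
So Claim~3 applies to $P$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $\cR$ be a holonomic recurrence system, or the system $\cR_P$ of an equational
triple for a summation program.
Let $f$ be a defined symbol of $\cR$ and $\varphi$ a linear constraint on its
arguments.
Then the following are equivalent:
\begin{enumerate}
\item $e_{f,\varphi}$ is an inductive theorem of $\cR\cup\Rcheck$;
\item $\varphi\supset f(\vec x)=0$ has an induction tableau;
\item there is a valid inference sequence
$(\{e_{f,\varphi}\},\emptyset)\RI^*(\emptyset,\cH)$.
\end{enumerate}
Moreover, there is an algorithm that, given such $\cR$, $f$ and $\varphi$, returns
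either a counterexample or a tableau together with a valid inference sequence.
In particular, RI proves every true equational triple of a summation program.
\end{theorem}
\begin{proof}
Assume (1).
The element $\ind\varphi f(\vec x)$ has the value $0$.
It is holonomic by Lemma~\ref{lem:closure} together with Lemma~\ref{lem:rec}
or~\ref{lem:prog}.
So Lemma~\ref{lem:zero} gives (2).
Theorem~\ref{thm:trans} shows that (2) implies (3), and Theorem~\ref{thm:sound}
shows that (3) implies (1).

The algorithm alternates between checking candidate tableaux, with their witnessing
instances, and evaluating $f$ on the tuples that satisfy $\varphi$.
By the equivalence of (1) and (2), one of the two searches succeeds.
If a tableau is found, the algorithm applies Theorem~\ref{thm:trans}.
\end{proof}

\section{Comparison with Proof Tableaux of Hoare Logic}
\label{sec:hoare}

The assertions of the proof tableaux in~\cite{MN18} are quantifier-free formulas
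over $+$, $-$, $*$ and integer division.
In this section, we show that Theorem~\ref{thm:main} cannot be obtained by
constructing such tableaux, even if all true implications between assertions may be
used.
The argument is a form of a known technique for lower bounds on computations with
integer division~\cite{MST91}.

\begin{theorem}
\label{thm:hoare}
The triple $\{n\ge0\}\,\Pbin\,\{s-u=0\}$ has a valid inference sequence of RI, but
it has no proof tableau of Hoare logic with quantifier-free assertions over $+$,
$-$, $*$ and integer division.
\end{theorem}
\begin{proof}
The first part follows from Theorem~\ref{thm:main}.
Suppose that a proof tableau exists, and take the assertion after the first loop.
Replace $j$ by $n$ and all other variables except $n$ and $u$ by $0$, obtaining
$\zeta(n,u)$.
The assertion holds in all states reached at that point, and every state that
satisfies it leads to the post-condition.
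Hence, for $n\ge0$, the formula $\zeta(n,u)$ holds iff $u=2^nn!$.

This equivalence also holds in a non-principal ultrapower $\Z^*$ of $\Z$.
Take an infinite $n>0$ in $\Z^*$.
Let $O$ be the ring of the elements whose absolute value is below $n^r$ for some
$r\in\N$, and let $K$ be its field of fractions.
Put $u_0=2^nn!$ and $u_1=u_0+u_0!$.
Both exceed all elements of $O$.
So for every non-zero $g\in K[X]$, both $g(u_0)$ and $g(u_1)$ have the sign of the
leading coefficient of $g$.
Moreover, $g(u_1)-g(u_0)\in\Z^*$, because every non-zero element of $O$ divides
$u_1-u_0$.
Therefore $g(u_0)\mapsto g(u_1)$ is an embedding of the ordered ring
$W=K[u_0]\cap\Z^*$ into $\Z^*$, and it fixes $n$.

The ring $W$ is closed under integer division.
To see this, let $g(u_0),h(u_0)\in W$ with $h\ne0$, and write $g=qh+r$ in $K[X]$
with $\deg r<\deg h$.
Then $|r(u_0)|<|h(u_0)|$.
The polynomial $q$ has a common denominator in $O$, so the fractional part of
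$q(u_0)$ is in $K$.
Hence $\lfloor q(u_0)\rfloor\in W$.
For any of the usual rounding conventions, the integer quotient of $g(u_0)$ by
$h(u_0)$ differs from this element by at most $2$, so it is in $W$.

Integer quotients are characterized by inequalities, so the embedding preserves
them.
Thus $\zeta(n,u_0)$ and $\zeta(n,u_1)$ have the same truth value, which is a
contradiction.
\end{proof}

Consequently, a transformation from RI back to proof tableaux, as proposed
in~\cite{MN18}, cannot cover our sequences unless the assertion language is
enlarged.

Finally, the conditions (R) and (P) cannot simply be dropped, whatever proof system
with checkable proofs is used.

\begin{theorem}
Without the conditions (R) and (P) in Definition~\ref{def:prog}, the set of true
equational triples is not recursively enumerable, even with one accumulator and
$\cR_0=\emptyset$.
\end{theorem}
\begin{proof}
Given an integer polynomial $g(x_1,\dots,x_d)$, compute $c,r\ge1$ such that
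$g^2\le N^r$ on $\N^d$, where $N=c+x_1+\dots+x_d$.
Let $P$ execute $z:=1$ and then $r$ nested loops, whose counters $i_1,\dots,i_r$
run from $0$ to $N-1$, with the innermost body
\[
z:=(g^2-1-i_1-i_2N-\dots-i_rN^{r-1})*z .
\]
For $\vec x\ge0$, the final value of $z$ is $0$ iff $1\le g^2\le N^r$, that is, iff
$g(\vec x)\ne0$.
So $\{\vec x\ge0\}\,P\,\{z=0\}$ holds iff $g$ has no root in $\N^d$.
The set of such polynomials is not recursively enumerable~\cite{Mat93}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

In this paper, we showed that RI with lemmas proves every true equational triple of
a summation program, and every true identity of a holonomic recurrence system under
a linear constraint.
The lemmas mention only the symbols of the given system and the checker.
Each proof comes from a checkable tableau and needs no separate termination proof.
On this class, RI proves strictly more than proof tableaux with quantifier-free
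assertions over $+$, $-$, $*$ and integer division.

Our decision procedure is an exhaustive search.
We have given neither a complexity bound nor an implementation.
However, the proofs show where to search: apart from Lemma~\ref{lem:linear}, every
induction follows a linear recurrence with polynomial coefficients.
A natural next step is to compute these recurrences with computer algebra and pass
them to an RI tool through Theorem~\ref{thm:trans}.
We also leave open whether the theorem extends to multipliers that do not involve
the loop counter, as in a program for $x^n$, and to recurrences whose recursive part
is subject to boundary conditions.

\end{document}
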